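\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rge}{range}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A nondegenerate second-order sequential optimality condition for nonlinear second-order cone and general conic programming problems}
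\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sequential optimality conditions describe a local minimizer through nearby approximate Karush-Kuhn-Tucker (KKT) points. Fukuda and Okabe (2025) established two second-order conditions of this kind, AKKT2 and CAKKT2, for nonlinear second-order cone programming (SOCP). They used an additional assumption, which Li, Yamakawa and Fukuda (2025) removed in the semidefinite setting. The sequences in these results can be as degenerate as the minimizer itself. In this paper, we prove that every local minimizer is a limit of exact KKT points of slightly perturbed problems at which strict complementarity, nondegeneracy and the second-order sufficient condition all hold. The margins in the last two properties, and for SOCP in all three, are at least a fixed power of the size of the constraint perturbation, with an exponent that depends only on the dimensions. No constraint qualification or {\L}ojasiewicz inequality is assumed. The result holds for all closed convex cones and for data with locally Lipschitz derivatives, and it fails for H\"older derivatives. For SOCP, the new condition is strictly stronger than CAKKT2. We also prove a converse and analyze a randomized relaxation method.
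\end{abstract}

\section{Introduction}

We study the nonlinear second-order cone programming problem
\begin{equation}
\label{eq:socp}\tag{SOCP}
\begin{array}{ll}
\underset{x\in\R^n}{\mathrm{minimize}} & f(x)\\
\mathrm{subject\ to} & g_i(x)\in\cK_i,\quad i=1,\dots,r,\\
& h(x)=0.
\end{array}
\end{equation}
Here $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $g_i\colon\R^n\to\R^{m_i}$ are of class $C^2$, and $\cK_i:=\{(w_0,\overline w)\in\R\times\R^{m_i-1}\mid w_0\ge\norm{\overline w}\}$ is the Lorentz cone, understood as $\R_+$ when $m_i=1$. Our arguments also cover the nonlinear conic problem
\begin{equation}
\label{eq:ncp}\tag{NCP}
\underset{x\in X}{\mathrm{minimize}}\ \ f(x)\qquad\mathrm{subject\ to}\ \ G(x)\in K,
\end{equation}
where $X\subset\R^n$ is open, $K\subset\R^\ell$ is a closed convex cone with nonempty interior, and $f$ and $G$ are only of class $C^{1,1}$, that is, differentiable with locally Lipschitz derivatives. Requiring an interior point loses no generality. Indeed, a convex cone has interior points within its linear span, the span is described by equalities, and an equality is a pair of inequalities.

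Without a constraint qualification (CQ), a local minimizer may violate the Karush-Kuhn-Tucker (KKT) conditions. It still satisfies the approximate KKT (AKKT) and complementary AKKT (CAKKT) conditions, introduced for nonlinear programming (NLP) in \cite{AHM11,AMS10} and extended to SOCP in \cite{AFHSS}. Their second-order versions for NLP, called AKKT2 and CAKKT2, are due to \cite{AHRS17,Hae18}. Variants that test curvature on more directions appear in \cite{FHS23,LYFY25}, and a variant adapted to the augmented Lagrangian method appears in \cite{AHPSS}.

For conic problems, the curvature of the cone must also be taken into account. Building on \cite{FHM23}, Fukuda and Okabe \cite{FO25} defined AKKT2 and CAKKT2 for \eqref{eq:socp}. Their main theorem says that local minimizers satisfy both, provided that certain multipliers are bounded or a generalized {\L}ojasiewicz inequality holds. Li, Yamakawa and Fukuda \cite{LYF25} then treated nonlinear semidefinite programming without this proviso, and Yamakawa \cite{Yam25} proposed a corresponding penalty method.

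The proofs in \cite{FO25,LYF25} take the sequence from a quadratic penalty function, and such a sequence inherits the degeneracy of the problem. For example, both copies of a repeated constraint receive the same multiplier. At first order, redundancy can be removed afterwards with Carath\'eodory's lemma. At second order this is no longer enough, because the removal changes the Hessian of the Lagrangian and enlarges the subspace on which it should be nonnegative.

In this paper, we show that the sequence can nevertheless be chosen nondegenerate. The resulting conditions are called N-AKKT2 and N-CAKKT2. Compared with the works above, the contributions are as follows.
\begin{itemize}
\item Every local minimizer is a limit of exact KKT points of perturbed problems that satisfy strict complementarity, nondegeneracy and the second-order sufficient condition (Theorem~\ref{thm:main}). For \eqref{eq:socp}, this condition implies CAKKT2 and is strictly stronger.
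\item The result is quantitative. If the constraints are relaxed by an amount of order $s$, then the margins of nondegeneracy and of positive definiteness are at least $s^{2(n+\ell)}$. For Lorentz cones, so is the margin of strict complementarity. The exponent does not depend on how flat the data are.
\item The cone is arbitrary, with no symmetry, reducibility or semialgebraicity. The data need only be $C^{1,1}$, and this cannot be weakened to $C^{1,\beta}$ for any $\beta<1$.
\item N-AKKT2 exactly describes the limits of local minimizers of relaxed problems (Theorem~\ref{thm:converse}). Its multipliers are bounded under a CQ weaker than Robinson's (Theorem~\ref{thm:cq}).
\end{itemize}

Our approach is related to generic optimality conditions. Spingarn and Rockafellar \cite{SR79} proved that almost all perturbations of an NLP with $C^n$ constraints are well behaved. See \cite{PT01} for linear conic problems and \cite{DIL16} for semialgebraic ones. For NLP with such smooth data, the existence of nondegenerate approximations follows from \cite{SR79}, but without estimates on margins or multipliers. That argument also uses Sard's theorem, which fails for $C^2$ functions when $n\ge3$ \cite{Whi35}. We instead combine Clarke's observation that a monotone value function yields multipliers for almost every right-hand side \cite{Cla76} with a volume estimate for Robinson's normal map \cite{Rob92}. The volume estimate is in the spirit of the Alexandrov--Bakelman--Pucci method and Jensen's lemma \cite{Jen88}.

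Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:existing} recalls the known conditions for SOCP. The new conditions and the main results are in Section~\ref{sec:new}. Section~\ref{sec:alg} treats a randomized method, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use the Euclidean inner product and norm. The Jacobian of $G$ is $DG$, the pseudoinverse of a matrix $V$ is $V^\dagger$, relative interior is $\ri$, and Lebesgue measure is $\vol$. A function is twice differentiable at a point if its derivative is differentiable there. It then has a symmetric Hessian and a second-order Taylor expansion at that point. By Rademacher's theorem, $C^{1,1}$ functions are twice differentiable almost everywhere.

For $w=(w_0,\overline w)\in\R^{m_i}$, the eigenvalues of $w$ are $w_0\pm\norm{\overline w}$. The Jordan product is $w\circ z:=(\inner wz,\,w_0\overline z+z_0\overline w)$, and it vanishes for orthogonal $w,z\in\cK_i$. We write $\Gamma_i:=\mathrm{diag}(1,-1,\dots,-1)$, and $\mathrm{bd}^+(\cK_i)$ is the boundary of $\cK_i$ without the origin. Given a feasible point $x^*$ of \eqref{eq:socp}, the sets $I_0$, $I_B$ and $I_I$ consist of the indices $i$ for which $g_i(x^*)$ is zero, in $\mathrm{bd}^+(\cK_i)$, and in $\inte\cK_i$, respectively.

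We rely on two results from the literature. The first is a consequence of the area formula.

\begin{theorem}\label{thm:area}
\cite[Section 3.3]{EG92} Let $\Phi$ be a locally Lipschitz map from an open subset of $\R^q$ to $\R^q$. For every measurable subset $Z$ of its domain,
\[
\vol\Phi(Z)\le\int_Z|\det D\Phi|.
\]
\end{theorem}

\begin{theorem}\label{thm:DL}
\cite{DL11} Let $\psi$ be a proper convex function on $\R^\ell$. For almost every $w\in\R^\ell$, each minimizer $y$ of $\psi-\inner w\cdot$ satisfies $w\in\ri\partial\psi(y)$.
\end{theorem}

Let $\Pi$ be the projection onto $K$, and let $K^*$ be the dual cone. For $y\in K$, consider the face
\[
F(y):=\{\lambda\in K^*\mid\inner\lambda y=0\}
\]
of $K^*$. By Moreau's decomposition, each $w\in\R^\ell$ can be written uniquely as $w=y-\lambda$ with $y\in K$ and $\lambda\in F(y)$, and then $y=\Pi(w)$. We call $w$ \emph{regular} if $\Pi$ is differentiable at $w$ and \emph{strict complementarity} holds, that is, $\lambda\in\ri F(y)$. Almost every $w$ is regular. This follows from Rademacher's theorem and from Theorem~\ref{thm:DL}, applied to $\frac12\norm\cdot^2$ plus the indicator function of $K$.

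For regular $w$ and $V:=D\Pi(w)$, we define the curvature term
\[
\Sigma_w(z):=\begin{cases}\inner z{(V^\dagger-I)z},&z\in\rge V,\\+\infty,&\text{otherwise.}\end{cases}
\]
The next lemma expresses a known link between projections and second subderivatives (see \cite[Chapter 13]{RW98}). We prove the form that we need.

\begin{lemma}\label{lem:curv}
Let $w=y-\lambda$ be regular and $V:=D\Pi(w)$.
\begin{enumerate}[(a)]
\item $V$ is symmetric, $0\preceq V\preceq I$, and $\spn F(y)\subset\ker V$.
\item $\Sigma_w(V\xi)=\inner\xi{(V-V^2)\xi}$ for all $\xi$, and as $\xi\to0$,
\[
\inner\lambda{\Pi(w+\xi)-y}=\tfrac12\inner\xi{(V-V^2)\xi}+o(\norm\xi^2).
\]
\item If $\tau_j\downarrow0$, $z^j\to z$ and $y+\tau_jz^j\in K$, then $\liminf_j2\inner\lambda{z^j}/\tau_j\ge\Sigma_w(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex function $E:=\frac12\dist(\cdot,K)^2$ has gradient $I-\Pi$, so $I-V$ is its Hessian at $w$. Hence $V$ is symmetric and $V\preceq I$. Since $\Pi$ is monotone, $V\succeq0$. For $\lambda'\in F(y)$ and $\tau\ge0$ we have $\Pi(w-\tau\lambda')=y$, so $V\lambda'=0$. This proves (a). We also have
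\begin{equation}\label{eq:E}
E(w+\xi)=\tfrac12\norm\lambda^2-\inner\lambda\xi+\tfrac12\inner\xi{(I-V)\xi}+o(\norm\xi^2).
\end{equation}

The identity in (b) follows from $VV^\dagger V=V$. Put $\eta:=\Pi(w+\xi)-y=V\xi+o(\norm\xi)$. Then $E(w+\xi)=\frac12\norm{-\lambda+\xi-\eta}^2$. Comparison with \eqref{eq:E} gives
\[
\inner\lambda\eta=\tfrac12\inner\xi{(I-V)\xi}-\tfrac12\norm{(I-V)\xi}^2+o(\norm\xi^2),
\]
which is the expansion in (b).

For (c), fix $\xi$ and note that $E(w+\tau_j\xi)\le\frac12\norm{-\lambda+\tau_j(\xi-z^j)}^2$. By \eqref{eq:E},
\[
\liminf_j 2\inner\lambda{z^j}/\tau_j\ge2\inner\xi z-\inner\xi{V\xi}-\norm z^2 .
\]
The supremum of the right-hand side over $\xi$ is $\Sigma_w(z)$.
\end{proof}

For a Lorentz cone, strict complementarity means that $w$ has no zero eigenvalue, and $\Pi$ is then smooth near $w$. There are three cases.
\begin{enumerate}[(i)]
\item If $y\in\inte\cK_i$ and $\lambda=0$, then $V=I$ and $\Sigma_w=0$.
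\item If $y=0$ and $\lambda\in\inte\cK_i$, then $V=0$.
\item If $y,\lambda\in\mathrm{bd}^+(\cK_i)$, we differentiate $\Pi(w)=\frac12(w_0+\norm{\overline w})(1,\overline w/\norm{\overline w})$. The matrix $V$ has eigenvalue $1$ on $y$, eigenvalue $0$ on $\lambda$, and eigenvalue $y_0/(y_0+\lambda_0)$ on $\{y,\lambda\}^\perp$. Thus $\Sigma_w(z)=-(\lambda_0/y_0)z^\top\Gamma_iz$ for $z\perp\lambda$.
\end{enumerate}
So $\Sigma_w$ is the usual sigma-term in this case. For products of cones, all these objects are computed blockwise.

\section{Existing optimality conditions}
\label{sec:existing}

Fix a feasible point $x^*$ of \eqref{eq:socp}, and let
\[
L(x,\mu,\omega):=f(x)+\inner\mu{h(x)}-\sum_{i=1}^r\inner{\omega_i}{g_i(x)}.
\]
The KKT conditions ask for $\mu$ and $\omega_i\in\cK_i$ with $\nabla_xL(x^*,\mu,\omega)=0$ and $\inner{\omega_i}{g_i(x^*)}=0$ for all $i$. Robinson's CQ asks that $Dh(x^*)$ be surjective and that some $d\in\ker Dh(x^*)$ satisfy $g_i(x^*)+Dg_i(x^*)d\in\inte\cK_i$ for all $i$.

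For $i\in I_B$ and $x$ near $x^*$, put
\[
\varphi_i(x):=[g_i(x)]_0-\norm{\overline{g_i(x)}},\qquad
a_i(x):=\big(1,-\overline{g_i(x)}/\norm{\overline{g_i(x)}}\big),
\]
so that $\nabla\varphi_i(x)=Dg_i(x)^\top a_i(x)$. Let $A(x)$ be the matrix formed by stacking $Dh(x)$, the matrices $Dg_i(x)$ for $i\in I_0$, and the rows $\nabla\varphi_i(x)^\top$ for $i\in I_B$. The sigma-term is
\[
\sigma(x,\omega):=-\sum_{i\in I_B}\frac{[\omega_i]_0}{[g_i(x)]_0}Dg_i(x)^\top\Gamma_iDg_i(x).
\]

\begin{definition}\label{def:akkt2}
\cite{AFHSS,FO25} Let $x^k\to x^*$, $\mu^k\in\R^p$ and $\omega_i^k\in\cK_i$ satisfy $\nabla_xL(x^k,\mu^k,\omega^k)\to0$.
\begin{enumerate}[(a)]
\item The sequence is AKKT if $\omega_i^k\to0$ for $i\in I_I$ and, for each $i\in I_B$, either $\omega_i^k\to0$, or $\omega_i^k\in\mathrm{bd}^+(\cK_i)$ and $\omega_i^k/[\omega_i^k]_0\to a_i(x^*)$.
\item It is CAKKT if $g_i(x^k)\circ\omega_i^k\to0$ and $\mu_j^kh_j(x^k)\to0$ for all $i$ and $j$.
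\item An AKKT (CAKKT) sequence is AKKT2 (CAKKT2) if there are $\rho_k\ge0$ and $0\le\delta_k\to0$ such that, for large $k$,
\begin{equation}\label{eq:akkt2}
\nabla_x^2L(x^k,\mu^k,\omega^k)+\sigma(x^k,\omega^k)+\rho_kA(x^k)^\top A(x^k)+\delta_kI\succeq0 .
\end{equation}
\end{enumerate}
The point $x^*$ satisfies one of these conditions if it admits such a sequence.
\end{definition}

In \cite[Definition 4.1]{FO25}, each constraint has its own coefficient in place of $\rho_k$. The two forms are equivalent, since increasing these coefficients preserves the inequality. The result that we strengthen is the following.

\begin{theorem}\label{thm:FO}
\cite[Theorem 4.9]{FO25} A local minimizer of \eqref{eq:socp} at which \cite[Assumption 4.6]{FO25} holds satisfies AKKT2 and CAKKT2.
\end{theorem}

That assumption requires either bounded penalty multipliers for the blocks in $I_B$, or a generalized {\L}ojasiewicz inequality for the squared constraint violation.

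Finally, the weak constant rank property (WCR) holds if $A(x)$ has constant rank near $x^*$. The weak second-order necessary condition (WSONC) holds if $\nabla_x^2L(x^*,\mu,\omega)+\sigma(x^*,\omega)$ is positive semidefinite on $\ker A(x^*)$ for some KKT multipliers $(\mu,\omega)$. Under Robinson's CQ and WCR, AKKT2 implies WSONC \cite[Theorem 4.10]{FO25}.

\section{Nondegenerate second-order sequential optimality conditions}
\label{sec:new}

We now work with \eqref{eq:ncp}, its Lagrangian $\cL(x,\lambda):=f(x)-\inner\lambda{G(x)}$, and the perturbed problems
\begin{equation}\label{eq:pert}
\tag{$\mathrm P_{v,u}$}
\underset{x\in X}{\mathrm{minimize}}\ \ f(x)-\inner vx\qquad\mathrm{subject\ to}\ \ G(x)+u\in K .
\end{equation}
We call $(x,u,\lambda)$ \emph{admissible} if $f$ and $G$ are twice differentiable at $x$, $y:=G(x)+u$ belongs to $K$, $\lambda\in F(y)$, and $w:=y-\lambda$ is regular. In that case, $(x,\lambda)$ is a strictly complementary KKT pair of \eqref{eq:pert} for $v=\nabla_x\cL(x,\lambda)$.

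\begin{definition}\label{def:new}
Let $x^*$ be feasible for \eqref{eq:ncp} and let $e\in\inte K$. We say that $x^*$ satisfies N-AKKT2 along $e$ if there are admissible triples $(x^k,u^k,\lambda^k)$ and numbers $0<s_k\to0$, $0\le\delta_k\to0$ and $\alpha_k>0$ such that, with $y^k:=G(x^k)+u^k$ and $w^k:=y^k-\lambda^k$,
\begin{gather}
x^k\to x^*,\qquad u^k/s_k\to e,\qquad\nabla_x\cL(x^k,\lambda^k)\to0,\label{N1}\\
\norm{DG(x^k)^\top\xi}\ge\alpha_k\norm\xi\quad\text{for all }\xi\in\ker D\Pi(w^k),\label{N2}\\
d^\top\big(\nabla_x^2\cL(x^k,\lambda^k)+\delta_kI\big)d+\Sigma_{w^k}(DG(x^k)d)\ge\alpha_k\norm d^2\quad\text{for all }d\in\R^n.\label{N3}
\end{gather}
If also $s_k\norm{\lambda^k}\to0$, we say that $x^*$ satisfies N-CAKKT2 along $e$.
\end{definition}

By Lemma~\ref{lem:curv}(a), \eqref{N2} makes $DG(x^k)^\top$ injective on $\spn F(y^k)$. This is nondegeneracy for the relaxed constraint. Inequality \eqref{N3} is the second-order sufficient condition after the correction $\delta_kI$; see Lemma~\ref{lem:suff}.

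The definition depends on how the constraints are written. For \eqref{eq:socp}, we apply it to the \emph{reduced form} at $x^*$, namely
\begin{equation}\label{eq:reduced}
G:=\big(h,\,-h,\,(g_i)_{i\notin I_B},\,(\varphi_i)_{i\in I_B}\big),\qquad
K:=\R_+^{2p}\times\prod_{i\notin I_B}\cK_i\times\R_+^{|I_B|}.
\end{equation}
Near $x^*$, this map is $C^2$ and defines the same feasible set. We write $\lambda=(\mu^-,\mu^+,(\omega_i)_{i\notin I_B},(\nu_i)_{i\in I_B})$ and recover multipliers for \eqref{eq:socp} by
\begin{equation}\label{eq:mult}
\mu:=\mu^+-\mu^-,\qquad\omega_i:=\nu_ia_i(x)\quad(i\in I_B).
\end{equation}
Then $\nabla_x\cL(x,\lambda)=\nabla_xL(x,\mu,\omega)$. For large $k$ we have $u^k\in\inte K$, so at most one of the two relaxed inequalities for $h_j$ is active. Hence \eqref{N2} gives the joint linear independence of
\begin{itemize}
\item the gradients $\nabla h_j(x^k)$ with $\mu_j^k\ne0$,
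\item the columns of $Dg_i(x^k)^\top$ with $\omega_i^k\in\inte\cK_i$, and
\item the vectors $Dg_i(x^k)^\top\omega_i^k$ with $\omega_i^k\in\mathrm{bd}^+(\cK_i)$.
\end{itemize}
The curvature term in \eqref{N3} is finite on the whole orthogonal complement of these vectors. In contrast, \eqref{eq:akkt2} only restricts curvature on the subspace $\ker A(x^k)$ of this complement.

Before the main theorem, we prove three lemmas. The first obtains a multiplier from the slope of the value function, following \cite{Cla76}. For a closed ball $B\subset X$, let
\[
p_B(v,u):=\min\{f(x)-\inner vx\mid x\in B,\ G(x)+u\in K\},
\]
with $\min\emptyset=+\infty$. Given $e\in\inte K$, let $\partial_ep_B(v,u)$ be the derivative of $\tau\mapsto p_B(v,u+\tau e)$ at $0$, when it exists and is finite. The function $p_B$ is lower semicontinuous, and it is nonincreasing along $e$. The derivative can therefore be computed with rational increments, so $\partial_ep_B$ is a Borel function on a Borel set.

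\begin{lemma}\label{lem:mult}
Suppose that $x\in\inte B$ attains $p_B(v,u)$ and that $\partial_ep_B(v,u)>-M$, where $M>0$. Then there is $\lambda\in F(G(x)+u)$ with $\nabla_x\cL(x,\lambda)=v$ and $\inner\lambda e\le M$.
\end{lemma}

\begin{proof}
Since $e\in\inte K$, the set $\Lambda:=\{\lambda\in K^*\mid\inner\lambda e\le1\}$ is compact. The function
\[
\psi(z):=\min\{\tau\ge0\mid z+\tau e\in K\}=\max_{\lambda\in\Lambda}\,-\inner\lambda z
\]
is finite and convex, and $\partial\psi(y)=-(\Lambda\cap F(y))$ for $y\in K$. For $x'$ near $x$, the number $\tau:=\psi(G(x')+u)$ is small, so
\[
f(x')-\inner v{x'}\ge p_B(v,u+\tau e)\ge p_B(v,u)-M\tau .
\]
Thus $x$ is an unconstrained local minimizer of $f-\inner v\cdot+M\psi(G(\cdot)+u)$. Fermat's rule and the chain rule for a finite convex function composed with a $C^1$ map give the result.
\end{proof}

Next, consider the normal map $\cN\colon X\times\R^\ell\to\R^n\times\R^\ell$ given by
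\[
\cN(x,w):=\big(\nabla_x\cL(x,\Pi(w)-w),\ \Pi(w)-G(x)\big).
\]
It is locally Lipschitz. The equation $\cN(x,w)=(v,u)$ says exactly that $x$ is a KKT point of \eqref{eq:pert} with multiplier $\lambda=\Pi(w)-w$ and $G(x)+u=\Pi(w)$. Let $\mathcal R$ be the set of $(x,w)$ such that $f$ and $G$ are twice differentiable at $x$ and $w$ is regular. Its complement in $X\times\R^\ell$ is null. On $\mathcal R$, the map $\cN$ is differentiable, with
\begin{equation}\label{eq:J}
D\cN(x,w)=\begin{pmatrix}H&DG(x)^\top(I-V)\\-DG(x)&V\end{pmatrix},
\end{equation}
where $H:=\nabla_x^2\cL(x,\lambda)$ and $V:=D\Pi(w)$.

\begin{lemma}\label{lem:margin}
Let $(x,w)\in\mathcal R$ and $(v,u):=\cN(x,w)$. Suppose that $x$ is a local minimizer of \eqref{eq:pert} and that the smallest singular value of $D\cN(x,w)$ is at least $\alpha>0$. Then
\[
\norm{DG(x)^\top\xi}\ge\alpha\norm\xi,\qquad d^\top Hd+\Sigma_w(DG(x)d)\ge\alpha\norm d^2
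\]
for all $\xi\in\ker V$ and $d\in\R^n$.
\end{lemma}

\begin{proof}
Write $J:=D\cN(x,w)$ and $y:=\Pi(w)$. For $\xi\in\ker V$ we have $J(0,\xi)=(DG(x)^\top\xi,0)$, which gives the first inequality. For the second, define
\[
T:=\{(d,\xi)\mid DG(x)d=V\xi\},\qquad q(d,\xi):=d^\top Hd+\inner\xi{(V-V^2)\xi}.
\]
By Lemma~\ref{lem:curv}(b), we must show that $q(d,\xi)\ge\alpha\norm d^2$ on $T$. The same lemma shows that, on $T$, the value $q(d,\xi)$ depends only on $d$.

We first prove that $q\ge0$ on $T$, using a fixed point argument as in \cite{Hal74}. The map $\Theta(x',w'):=\Pi(w')-G(x')-u$ is continuous and vanishes at $(x,w)$. Its derivative there is the last block row of $J$, which has kernel $T$ and a right inverse $R$. Fix $(d,\xi)\in T$ and $\varepsilon>0$. On the ball $\norm\eta\le\varepsilon\tau$, the continuous map
\[
\eta\mapsto\eta-\Theta\big((x,w)+\tau(d,\xi)+R\eta\big)
\]
is uniformly $o(\tau)$ as $\tau\downarrow0$. For small $\tau$ it has a fixed point, by Brouwer's theorem. Since $\varepsilon$ is arbitrary, $\Theta$ has zeros $(x_\tau,w_\tau)=(x,w)+\tau(d,\xi)+o(\tau)$. The points $x_\tau$ are feasible for \eqref{eq:pert}. Using $\nabla_x\cL(x,\lambda)=v$ and Lemma~\ref{lem:curv}(b), we get
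\begin{align*}
0&\le f(x_\tau)-f(x)-\inner v{x_\tau-x}\\
&=\cL(x_\tau,\lambda)-\cL(x,\lambda)-\inner v{x_\tau-x}+\inner\lambda{\Pi(w_\tau)-y}
=\tfrac12\tau^2q(d,\xi)+o(\tau^2).
\end{align*}
Hence $q\ge0$ on $T$.

If $d=0$ throughout $T$, we are done. Otherwise, let $\beta\ge0$ be the minimum of $q$ on $T$ subject to $\norm d=1$, attained at $(d,\xi)$. The quadratic form $q-\beta\norm d^2$ is nonnegative on $T$ and vanishes at this point. Its gradient there is thus orthogonal to $T$, so for some $\pi\in\R^\ell$,
\[
(H-\beta I)d=DG(x)^\top\pi,\qquad(V-V^2)\xi=-V\pi .
\]
Put $\xi':=V\xi-\pi$. Then $V\xi'=V\xi=DG(x)d$ and $(I-V)\xi'=-\pi$. Therefore $J(d,\xi')=(\beta d,0)$, and $\beta\ge\alpha\norm{(d,\xi')}\ge\alpha$.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $(x^k,u^k,\lambda^k)$ be an admissible triple satisfying \eqref{N3} with $\alpha_k>0$. Then $x^k$ is a strict local minimizer of
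\[
f_k(x):=f(x)-\inner{\nabla_x\cL(x^k,\lambda^k)}x+\tfrac12\delta_k\norm{x-x^k}^2
\]
subject to $G(x)+u^k\in K$.
\end{lemma}

\begin{proof}
Otherwise, there are feasible points $x^k+\tau_jd^j$ with $\tau_j\downarrow0$, $\norm{d^j}=1$, $d^j\to d$ and $f_k(x^k+\tau_jd^j)\le f_k(x^k)$. Write $G(x^k+\tau_jd^j)+u^k=y^k+\tau_jz^j$, so that $z^j\to DG(x^k)d$. The function $f_k-\inner{\lambda^k}G$ has zero gradient at $x^k$, and its expansion gives
\[
d^\top\big(\nabla_x^2\cL(x^k,\lambda^k)+\delta_kI\big)d+2\inner{\lambda^k}{z^j}/\tau_j\le o(1)\qquad(j\to\infty).
\]
By Lemma~\ref{lem:curv}(c), this contradicts \eqref{N3}.
\end{proof}

\subsection{Validity of the new conditions}

We now state the main result. Its proof compares two volumes. At least half of the perturbations in a small box have a minimizer with a moderate multiplier, while only a vanishing fraction have an ill-conditioned KKT point with such a multiplier.

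\begin{theorem}\label{thm:main}
Let $x^*$ be a local minimizer of \eqref{eq:ncp}, let $e\in\inte K$, and let $0<t_k\to0$. Then $x^*$ satisfies N-CAKKT2 along $e$, with a sequence such that, for all large $k$,
\[
t_k\le s_k\le2t_k\qquad\text{and}\qquad\alpha_k=s_k^{2(n+\ell)}.
\]
The same sequence has the following properties for large $k$.
\begin{enumerate}[(a)]
\item If $x^*$ is a strict local minimizer, then $\delta_k=0$ and $\norm{\nabla_x\cL(x^k,\lambda^k)}\le s_k$.
\item If $K$ is a product of Lorentz cones, then every eigenvalue of every block of $y^k+\lambda^k$ is at least $\alpha_k$.
\item If the feasible set $\Omega$ satisfies $\dist(x,\Omega)=O(\dist(G(x),K)^\gamma)$ near $x^*$, where $0<\gamma\le1$, then $\norm{\lambda^k}=O(s_k^{\gamma-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $x^*=0$. Put $\tilde f(x):=f(x)+\kappa\norm x^4$, where $\kappa=0$ if the minimizer is strict and $\kappa=1$ otherwise. Choose a closed ball $B\subset X$, centered at $0$ and of radius at most $1$, in which $0$ is the unique feasible minimizer of $\tilde f$. In this proof, $p_B$, $\cN$ and Lemmas~\ref{lem:mult} and~\ref{lem:margin} are used with $\tilde f$ in place of $f$.

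Fix $\varepsilon_0>0$ such that $e+z\in K$ whenever $\norm z\le\varepsilon_0$. Then $\inner\lambda e\ge\varepsilon_0\norm\lambda$ on $K^*$. We construct a triple for every small $t>0$. The letters $c$ and $C$ denote positive constants independent of $t$.

\medskip\noindent\emph{Step 1: the box of perturbations.} Let
\[
X_t:=\{x\in B\mid G(x)+3te\in K,\ \tilde f(x)\le f(0)+t\}.
\]
These compact sets contain $0$, decrease as $t\downarrow0$, and have intersection $\{0\}$. Hence $\max_{x\in X_t}\norm x\to0$. It follows that
\[
\Delta:=t+f(0)-\min_{x\in X_t}\tilde f(x)
\]
satisfies $\Delta\ge t$ and $\Delta\to0$ as $t\downarrow0$. Take $t$ so small that $X_t\subset\inte B$ and $\sqrt\Delta\le\varepsilon_0$, and define
\[
P:=\big\{(v,se+z)\ \big|\ \norm v\le t,\ t\le s\le2t,\ z\perp e,\ \norm z\le t\sqrt\Delta\big\}.
\]
Then $\vol P=c\,t^{n+\ell}\Delta^{(\ell-1)/2}$.

For $(v,u)\in P$, both $u$ and $3te-u$ belong to $K$. The first inclusion makes $0$ feasible in the definition of $p_B(v,u)$. Together with the second, it shows that every point attaining $p_B(v,u)$ lies in $X_t$. Consequently,
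\begin{equation}\label{eq:osc}
f(0)-\Delta\le p_B(v,u)\le f(0)\qquad\text{on }P.
\end{equation}

\medskip\noindent\emph{Step 2: multipliers on half of the box.} Put $M:=2\Delta/t\ge2$, and let $P'$ be the subset of $P$ where $\partial_ep_B$ exists and exceeds $-M$. For fixed $(v,z)$, the function $s\mapsto p_B(v,se+z)$ is nonincreasing on $[t,2t]$. It is therefore differentiable almost everywhere, and by \eqref{eq:osc} the absolute value of its derivative has integral at most $\Delta$. So the derivative is at most $-M$ on a set of length at most $t/2$. By Fubini's theorem,
\begin{equation}\label{eq:lower}
\vol P'\ge\tfrac12\vol P\ge c\,t^{n+\ell}\Delta^{(\ell-1)/2}.
\end{equation}

By Lemma~\ref{lem:mult}, each $(v,u)\in P'$ equals $\cN(x,w)$, where $x\in X_t$ attains $p_B(v,u)$, $w=G(x)+u-\lambda$, and
\begin{equation}\label{eq:lambda}
\norm\lambda\le M/\varepsilon_0 .
\end{equation}
All these pairs lie in $U:=B\times\{w\mid\norm w\le C_0M\}$, for a constant $C_0$ independent of $t$. Note that $\vol U\le CM^\ell$.

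\medskip\noindent\emph{Step 3: discarding ill-conditioned points.} On $U\cap\mathcal R$, we have $\norm{\Pi(w)-w}\le C_0M$, and the second derivatives of the data are bounded. Thus the first $n$ rows of $J:=D\cN(x,w)$ have norm at most $CM$, and the other rows have norm at most $C$. By Hadamard's inequality, every minor of $J$, including $\det J$, is at most $CM^n$ in absolute value. The spectral norm of the adjugate of $J$ is the product of all singular values except the smallest one, $\varsigma(J)$. Hence
\[
|\det J|\le CM^n\varsigma(J).
\]

Put $\alpha:=(2t)^{2(n+\ell)}$. Let $Z$ be the union of the null set $U\setminus\mathcal R$ and the set of points of $U\cap\mathcal R$ where $\varsigma(J)<\alpha$. Theorem~\ref{thm:area} gives
\begin{equation}\label{eq:upper}
\vol\cN(Z)\le CM^{n+\ell}\alpha\le C\,t^{n+\ell}\Delta^{n+\ell}.
\end{equation}

In the case of (b), we also put in $Z$ all points of $U$ at which some block $w_i$ has an eigenvalue in $(-\alpha,\alpha)$. When the other coordinates are fixed, this confines $[w_i]_0$ to at most two intervals of length $2\alpha$. The added set therefore has measure at most $C\alpha M^{\ell-1}$. Since $|\det J|\le CM^n$, estimate \eqref{eq:upper} remains valid.

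\medskip\noindent\emph{Step 4: conclusion.} Since $\Delta\to0$, estimates \eqref{eq:lower} and \eqref{eq:upper} show that, for every small $t$, there is $(v,u)\in P'\setminus\cN(Z)$. Write $u=se+z$ as in the definition of $P$, and take $x$, $\lambda$ and $w$ from Step 2. Then $(x,w)\notin Z$, so $(x,u,\lambda)$ is admissible. Since $x\in\inte B$, Lemma~\ref{lem:margin} applies, with $\alpha\ge s^{2(n+\ell)}$.

The Hessian of $\norm x^4$ is at most $12\norm x^2I$. Returning to the objective $f$, we obtain \eqref{N2} and \eqref{N3} with $\delta=12\kappa\norm x^2$, and
\[
\norm{\nabla_x\cL(x,\lambda)}\le t+4\kappa\norm x^3,\qquad
\norm{u/s-e}\le\sqrt\Delta,\qquad
s\norm\lambda\le4\Delta/\varepsilon_0 .
\]
Taking $t=t_k$ proves N-CAKKT2 and (a). Item (b) holds because, for a Lorentz cone, the eigenvalues of $y+\lambda$ are the absolute values of those of $w=y-\lambda$.

For (c), let $x_t$ minimize $\tilde f$ on $X_t$. Since $\dist(G(x_t),K)\le3t\norm e$, there is a feasible point $\hat x_t$ with $\norm{\hat x_t-x_t}\le Ct^\gamma$. For small $t$ it lies in $B$, so
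\[
\tilde f(x_t)\ge\tilde f(\hat x_t)-Ct^\gamma\ge f(0)-Ct^\gamma .
\]
Thus $\Delta\le Ct^\gamma$, and (c) follows from \eqref{eq:lambda}.
\end{proof}

\begin{remark}
The conclusion limits the size of the support of the multipliers, since $\dim F(y^k)\le n$. For NLP, at most $n$ components of $\lambda^k$ are nonzero. For the semidefinite cone, the rank $\varrho$ of $\lambda^k$ satisfies $\varrho(\varrho+1)/2\le n$. These are the bounds of Carath\'eodory and of Pataki \cite{Pat98}, obtained here for multipliers that also satisfy \eqref{N3}.
\end{remark}

We next identify exactly which points satisfy N-AKKT2.

\begin{theorem}\label{thm:converse}
A feasible point $x^*$ of \eqref{eq:ncp} satisfies N-AKKT2 along $e$ if and only if there are $x^k\to x^*$, $0<s_k\to0$, vectors $u^k$ with $u^k/s_k\to e$, and $C^2$ functions $\phi_k$ with $\nabla\phi_k(x^k)\to0$ and $\nabla^2\phi_k(x^k)\to0$, such that $x^k$ is a local minimizer of $f+\phi_k$ subject to $G(x)+u^k\in K$.
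\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:suff}, with $\phi_k:=f_k-f$. For sufficiency, apply Theorem~\ref{thm:main} to the $k$th problem at $x^k$. Choose a term $(\hat x^k,\hat u^k,\lambda^k)$ of the resulting sequence so late that $\norm{\hat u^k}\le s_k/k$ and each of the following is at most $1/k$: the distance $\norm{\hat x^k-x^k}$, the gradient residual, the correction $\hat\delta_k$, and the changes of $\nabla\phi_k$ and $\nabla^2\phi_k$ between $x^k$ and $\hat x^k$. The triples $(\hat x^k,u^k+\hat u^k,\lambda^k)$ are admissible for \eqref{eq:ncp}. They satisfy \eqref{N1}--\eqref{N3} with $\delta_k:=\hat\delta_k+\norm{\nabla^2\phi_k(\hat x^k)}\to0$.
\end{proof}

\subsection{Strength of the new conditions}

The next theorem shows that Theorem~\ref{thm:main} contains Theorem~\ref{thm:FO}, without its additional assumption.

\begin{theorem}\label{thm:implies}
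Let $x^*$ be feasible for \eqref{eq:socp}. If the reduced form \eqref{eq:reduced} satisfies N-AKKT2 (N-CAKKT2) at $x^*$ along some $e$, then $x^*$ satisfies AKKT2 (CAKKT2).
\end{theorem}

\begin{proof}
Define $(\mu^k,\omega^k)$ by \eqref{eq:mult}, and let $k$ be large. For $i\in I_I$, the block $y_i^k$ is interior. So $\omega_i^k=0$, and this block contributes nothing to $\Sigma_{w^k}$. Therefore $\Sigma_{w^k}(DG(x^k)d)=0$ for all $d\in\ker A(x^k)$.

Fix such a $d$, and put $z_i:=Dg_i(x^k)d$ for $i\in I_B$. Since $\inner{a_i(x^k)}{z_i}=0$, we have
\[
b_i:=-z_i^\top\Gamma_iz_i=\norm{\overline{z_i}}^2-\inner{\overline{a_i(x^k)}}{\overline{z_i}}^2\ge0 .
\]
Differentiating $\varphi_i$ twice gives
\[
d^\top\nabla_x^2\cL(x^k,\lambda^k)d=d^\top\nabla_x^2L(x^k,\mu^k,\omega^k)d+\sum_{i\in I_B}\frac{\nu_i^kb_i}{\norm{\overline{g_i(x^k)}}}.
\]
If $\nu_i^k>0$, then $\varphi_i(x^k)=-u_i^k<0$, so $0<[g_i(x^k)]_0<\norm{\overline{g_i(x^k)}}$. The last sum is thus at most $d^\top\sigma(x^k,\omega^k)d$. By \eqref{N3},
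\begin{equation}\label{eq:kernel}
\nabla_x^2L(x^k,\mu^k,\omega^k)+\sigma(x^k,\omega^k)+\delta_kI\quad\text{is positive definite on }\ker A(x^k).
\end{equation}
Finsler's lemma now gives \eqref{eq:akkt2} for sufficiently large $\rho_k$.

Suppose in addition that $s_k\norm{\lambda^k}\to0$, so that $\norm{u^k}\norm{\lambda^k}\to0$. Complementarity of $y^k$ and $\lambda^k$ gives $|\mu_j^kh_j(x^k)|\le|\mu_j^k|\norm{u^k}$ and
\[
g_i(x^k)\circ\omega_i^k=
\begin{cases}
-u_i^k\circ\omega_i^k,&i\notin I_B,\\
\nu_i^k\varphi_i(x^k)a_i(x^k)=-\nu_i^ku_i^ka_i(x^k),&i\in I_B .
\end{cases}
\]
All these quantities tend to zero, so the sequence is CAKKT.

Finally, add $a_i(x^k)/k$ to $\omega_i^k$ for each $i\in I_B$. Then Definition~\ref{def:akkt2}(a) holds. The gradient, the Jordan products and the matrix in \eqref{eq:akkt2} change by $O(1/k)$, and the last change is absorbed in $\delta_k$.
\end{proof}

Nondegeneracy along the sequence also controls the multipliers under a weak CQ. We say that the \emph{facial constant positive linear dependence} condition (facial CPLD) holds at $x^*$ if every nonzero $\bar\lambda\in F(G(x^*))$ with $DG(x^*)^\top\bar\lambda=0$ has the following property. For all $(x,\lambda)\in X\times K^*$ near $(x^*,\bar\lambda)$, the map $DG(x)^\top$ is not injective on the span of the smallest face of $K^*$ containing $\lambda$. For NLP this is the CPLD of Qi and Wei \cite{QW00}, which holds for all affine constraints. Conic versions formulated with eigenvectors can be found in \cite{AHMRS22}.

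\begin{theorem}\label{thm:cq}
Under facial CPLD, every N-AKKT2 sequence has bounded multipliers. For \eqref{eq:socp} in reduced form, Robinson's CQ implies facial CPLD, and N-AKKT2 together with facial CPLD and WCR implies WSONC.
\end{theorem}

\begin{proof}
Suppose that $\norm{\lambda^k}\to\infty$ and $\lambda^k/\norm{\lambda^k}\to\bar\lambda$ along a subsequence. Then $\bar\lambda\in F(G(x^*))$ is nonzero and $DG(x^*)^\top\bar\lambda=0$. By strict complementarity, $F(y^k)$ is the smallest face containing $\lambda^k/\norm{\lambda^k}$. By \eqref{N2} and Lemma~\ref{lem:curv}(a), $DG(x^k)^\top$ is injective on its span. This contradicts facial CPLD.

Now let $d$ be given by Robinson's CQ. Then $Dg_i(x^*)d\in\inte\cK_i$ for $i\in I_0$. Also $\nabla\varphi_i(x^*)^\top d>0$ for $i\in I_B$, by concavity of $w\mapsto w_0-\norm{\overline w}$. Take $\bar\lambda$ as in the definition of facial CPLD. Its blocks in $I_I$ vanish by complementarity, and $\inner{\bar\lambda}{DG(x^*)d}=0$ forces its blocks in $I_0\cup I_B$ to vanish. Surjectivity of $Dh(x^*)$ then gives $\bar\mu^+=\bar\mu^-\ne0$. Hence, for some $j$, the face of every nearby $\lambda$ contains the coordinate vectors of both $h_j$ and $-h_j$. Their sum lies in $\ker DG(x)^\top$, so facial CPLD holds.

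For the last statement, take a subsequence on which the multipliers \eqref{eq:mult} converge. Their limit is a KKT multiplier. Under WCR, the orthogonal projector onto $\ker A(x)$ is continuous at $x^*$. So each $d\in\ker A(x^*)$ is a limit of vectors $d^k\in\ker A(x^k)$, and WSONC follows by passing to the limit in \eqref{eq:kernel}.
\end{proof}

\subsection{Examples}

Our first example shows that the implication in Theorem~\ref{thm:implies} is strict, even at a KKT point where Robinson's CQ holds.

\begin{example}
Consider minimizing $x_2-x_1^2$ subject to $x_2\ge0$ and $2x_2-x_1^4\ge0$, at $x^*=0$. Take $x^k=(1/k,0)$ and $\omega^k=(1,1/k)$. This sequence is AKKT and CAKKT, and $\ker A(x^k)=\{0\}$. Hence AKKT2 and CAKKT2 hold. Since both multipliers are positive, the strong variants of \cite{FHS23,LYFY25} hold too.

Suppose that N-AKKT2 holds along $e=(1,1)$. If the first relaxed constraint were active for large $k$, then $y_2^k\le-2u_1^k+u_2^k<0$, which is impossible. So it is inactive, $\lambda_1^k=0$, and $\lambda_2^k\to1/2$. For $d^k:=(1,2(x_1^k)^3)$, the curvature term vanishes and
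\[
(d^k)^\top\nabla_x^2\cL(x^k,\lambda^k)d^k=-2+12\lambda_2^k(x_1^k)^2\to-2 .
\]
This contradicts \eqref{N3}. Thus Theorem~\ref{thm:main} detects that $x^*$ is not a local minimizer, while the conditions just mentioned do not.
\end{example}

The other two examples concern the smoothness assumption and the rates.

\begin{example}
Fix $\beta\in(0,1)$. Consider the symmetric Cantor set in $[0,1]$ whose $2^j$ intervals of level $j$ have length $2^{-j/\beta}$, and let $\chi$ be its Cantor function. Then $\chi$ is $\beta$-H\"older, $\chi(t)\ge t^\beta/2$, and $\chi'=0$ off the Cantor set. At points of the set, $\chi$ has no finite derivative, because its difference quotient over an interval of level $j$ is $2^{j(1/\beta-1)}\to\infty$. The function
\[
f(x):=\int_0^{|x|}\chi(t)\,dt-\tfrac12x^2,\qquad x\in(-1,1),
\]
is $C^{1,\beta}$ and has a strict local minimum at $0$. However, $f''=-1$ wherever it exists. With the trivial constraint $1\ge0$, condition \eqref{N3} cannot hold with $\delta_k\to0$. So Theorem~\ref{thm:main} fails for $C^{1,\beta}$ data.
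\end{example}

\begin{example}\label{ex:rate}
Consider minimizing $x$ subject to $-x^{2q}\ge0$, where $q$ is a positive integer, and take $e=1$. The error bound in Theorem~\ref{thm:main}(c) holds with $\gamma=1/(2q)$. In any N-AKKT2 sequence, $1+2q\lambda^k(x^k)^{2q-1}\to0$. So the relaxed constraint is eventually active, and
\[
|x^k|\sim s_k^\gamma,\qquad\lambda^k\sim\gamma s_k^{\gamma-1},\qquad\alpha_k\le2q|x^k|^{2q-1}\sim2q\,s_k^{1-\gamma}.
\]
Hence the rate in (c) is attained. Since $q$ is arbitrary, the exponent $2(n+\ell)$ cannot be replaced by a number smaller than $1$.
\end{example}

\section{An algorithm that generates N-AKKT2 sequences}
\label{sec:alg}

If no estimate on $\alpha_k$ or $\lambda^k$ is required, then almost every perturbation is suitable, and any local minimizer of the perturbed problem can be used. The following is a version of the theorem of \cite{SR79} for $C^{1,1}$ data and arbitrary cones.

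\begin{theorem}\label{thm:generic}
For almost every $(v,u)$, each local minimizer $x$ of \eqref{eq:pert} admits $w$ such that $\cN(x,w)=(v,u)$, $(x,w)\in\mathcal R$, and $D\cN(x,w)$ is invertible. In particular, the conclusions of Lemma~\ref{lem:margin} hold at $x$ for some $\alpha>0$.
\end{theorem}

\begin{proof}
Fix $e\in\inte K$ and a closed ball $B\subset X$. By monotonicity along $e$ and Fubini's theorem, the set where $p_B$ is finite but $\partial_ep_B$ does not exist is null. Discard these sets for all balls with rational center and radius. Every local minimizer of \eqref{eq:pert} lies in the interior of one such ball and attains $p_B(v,u)$ there. So, for the remaining $(v,u)$, Lemma~\ref{lem:mult} provides $w$ with $\cN(x,w)=(v,u)$.

Discard also the image under $\cN$ of the complement of $\mathcal R$ and of the set where $\det D\cN=0$. This image is null by Theorem~\ref{thm:area}, and the result follows.
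\end{proof}

This leads to Algorithm~\ref{alg:random}. We assume that its subproblems have local minimizers, so that it is well defined.

\begin{algorithm}[htb]
\caption{Randomized relaxation method}
\label{alg:random}
\begin{algorithmic}[1]
\State Choose $e\in\inte K$ and numbers $0<s_k\to0$. Put $k:=1$.
\State Draw $(v^k,u^k)$ uniformly from the ball with center $(0,s_ke)$ and radius $s_k^2$.
\State Compute any local minimizer $x^k$ of \eqref{eq:pert} for $(v,u)=(v^k,u^k)$.
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
With probability one, every accumulation point in $X$ of the sequence generated by Algorithm~\ref{alg:random} is feasible for \eqref{eq:ncp} and satisfies N-AKKT2 along $e$, with $\delta_k=0$.
\end{theorem}

\begin{proof}
With probability one, no pair $(v^k,u^k)$ belongs to the null set of Theorem~\ref{thm:generic}. Each $x^k$ then has a multiplier $\lambda^k$ such that $(x^k,u^k,\lambda^k)$ is admissible and \eqref{N2} and \eqref{N3} hold with $\delta_k=0$ and some $\alpha_k>0$. Moreover, $\nabla_x\cL(x^k,\lambda^k)=v^k\to0$ and $u^k/s_k\to e$. Accumulation points are feasible because $G(x^k)+u^k\in K$ and $u^k\to0$.
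\end{proof}

For Lorentz cones and $C^2$ data, $\cN$ is $C^1$ near each computed pair $(x^k,w^k)$ and has an invertible Jacobian there. Newton's method for the subproblem is therefore locally superlinearly convergent, however degenerate the original problem is. Note that the theorem refers to the form of the constraints on which the algorithm is run. To combine it with Theorem~\ref{thm:implies}, this must be the reduced form at the accumulation point.

\section{Conclusion}
\label{sec:conclusion}

We proved that every local minimizer of a conic problem with $C^{1,1}$ data is a limit of strictly complementary, nondegenerate KKT points of perturbed problems that satisfy the second-order sufficient condition. The margins of nondegeneracy and positive definiteness are polynomial in the size of the relaxation. For SOCP, this gives a necessary condition that is strictly stronger than CAKKT2 and needs no further assumption. We have not determined the best exponent in Theorem~\ref{thm:main}. Example~\ref{ex:rate} shows that it is at least $1$, and we do not know whether it can be independent of the dimensions. It would also be useful to have a method that attains the quantitative bounds using only local computations.

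\end{document}
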